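# THE SAMPLE COMPLEXITY OF FACTOR LEARNING UNDER POWER UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much data an investor needs when the factor that predicts returns is an unknown function of observed features. With logarithmic utility, $N$ candidate representations and $n$ training trajectories, the regret is at most $(\log N)/n$ at every horizon. We show that this fails for every other relative risk aversion $\gamma$, and determine what replaces it in the multivariate Kim–Omberg model. (i) At a fixed horizon, the minimax regret is $((\log N)/n)^{\alpha+o(1)}$, where $\alpha<1$ is an explicit variance ratio. For $\gamma>1$, the worst exponent over all markets in the model is $1/\gamma$. (ii) At a long horizon $T$, under a stability condition that is automatic for $\gamma>1$, there is a sharp threshold at $n=e^{hT}$, with $h$ an explicit entropy rate. Above it the regret vanishes. Below it, ignoring the data and dividing wealth equally among the candidates is asymptotically minimax. The lower bounds hold for learners that know the dynamics, and a method that never fits the dynamics matches them. Finally, for features with bounded memory, model calibration needs only polynomially many trajectories in $T$, while empirical utility maximization can still need exponentially many.

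## 1 INTRODUCTION

Continuous-time finance explains how to invest when the factors driving returns are observed (Merton, 1969; Kim & Omberg, 1996). In applications, the factors must be extracted from many features. The paper *Factor Learning Portfolio Optimization Informed by Continuous-Time Finance Models*, hereafter FaLPO, proposes to learn this representation by combining policy learning with model calibration. Its premise is that the finance model lowers the sample complexity. Its theory does not test that premise: the finite-sample bound assumes local strong concavity, leaves the gap between a local and a global optimum uncontrolled, and covers power utility only for $\gamma<1$.

Determining the sample complexity is difficult for three reasons. First, power utility is unbounded, and a wrong representation can have expected utility $-\infty$. Second, expected utility is dominated by trajectories that rarely occur in training data. Third, a lower bound must cover investors who hedge, mix strategies and keep learning while they trade.

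We address all three through the law obtained by weighting each trajectory by its optimal utility. Training data come from the physical law $P$, but errors are paid for under this weighted law $Q$. The largest factor by which $Q$ inflates a variance determines the rate of learning. The relative entropy of $Q$ with respect to $P$ determines when learning begins. The two laws coincide for logarithmic utility, so neither effect appears in the theory of growth-optimal investment.

The results give FaLPO's premise a two-part answer. For unrestricted features, knowing the dynamics improves neither the exponent nor the threshold, once a policy class containing the optimum is given. For features with bounded memory, calibration gives an exponential saving. Related work is discussed in Appendix A, and the proofs are in Appendices B–F.

## 2 BACKGROUND

We first formulate the learning problem, then recall the standard methods and the optimal policy.

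### 2.1 PORTFOLIO OPTIMIZATION WITH AN UNKNOWN FACTOR

**Market** There are $d$ risky assets and cash with zero interest. After normalizing by the volatility matrix, the cumulative returns $R$ and the factor $X$ follow the Kim–Omberg model
$$dR_t=X_t\,dt+dW_t,\qquad dX_t=\kappa(\omega-X_t)\,dt+a\,dW_t+v\,dB_t,\qquad X_0=x_0.\tag{1}$$
Here $(W,B)$ is a $2d$-dimensional Brownian motion, $v$ is invertible, and the eigenvalues of $\kappa$ have positive real parts. A policy is a progressive process $\pi$ with $\int_0^T|\pi_t|^2dt<\infty$. Its wealth is the stochastic exponential $Z=\mathcal E(\int\pi\cdot dR)$. The utility is $U(z)=z^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$.

**Features** An *instance* consists of a filtered space carrying (1), a progressive Euclidean-valued feature process $Y$, and a class $\Phi$ of at most $N$ Borel maps, where $N\ge2$. We require $\int_0^T|\phi(Y_t)|^2dt<\infty$ for each $\phi\in\Phi$, and $X_t=\phi^*(Y_t)$ for some $\phi^*\in\Phi$. This is FaLPO's neural stochastic factor model with a finite class. A *learner* knows $\Phi$ and the coefficients of (1). It sees $n$ independent trajectories of $(R,Y)$ on $[0,T]$, then trades on a fresh one using everything observed so far.

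**Regret** Let $Z^*$ be the optimal wealth and $V:=\mathbb E(Z_T^*)^{1-\gamma}$. The regret is the loss in log certainty equivalent,
$$\mathrm{Reg}:=\frac1{1-\gamma}\log\frac{V}{\mathbb E Z_T^{1-\gamma}},$$
where the expectation includes the training data. The minimax regret $\mathcal R(n,N,T)$ is the infimum over learners of the supremum over instances. Throughout, $\varepsilon:=(\log N)/n$.

### 2.2 LEARNING METHODS

Each $\phi\in\Phi$ gives a candidate policy, obtained by substituting $\phi(Y_t)$ for $X_t$ in the optimal policy. *Empirical utility maximization* selects the candidate with the largest average training utility. *Calibration* maximizes the training average of
$$L(\phi):=\int_0^T\phi(Y_t)\cdot dR_t-\frac12\int_0^T|\phi(Y_t)|^2dt,$$
the continuous-time form of least squares. FaLPO's *joint objective* combines utility and calibration with weights $1-\lambda$ and $\lambda$.

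The *$1/N$ rule* gives equal initial capital to all candidates and never transfers money between them. Its wealth is at least $Z^*/N$, so $\mathcal R\le\log N$ without any data.

For logarithmic utility, a classical argument improves this to $(\log N)/(n+1)$ (Cover, 1991). Draw $i$ uniformly from $\{0,\dots,n\}$, and weight each candidate by the product of its terminal wealths on the first $i$ trajectories. The $n+1$ expected regrets telescope to at most $\log N$.

### 2.3 THE OPTIMAL POLICY AND THE MYOPIC PROBABILITY

Put $q=1-1/\gamma$, $\kappa_q=\kappa+qa$ and $\Sigma=vv^\top+aa^\top/\gamma$. Let $A(s)$ and $\beta(s)$ start at zero and solve
$$A'=-\kappa_q^\top A-A\kappa_q+A\Sigma A-qI,\qquad \beta'=F^\top\beta+A\kappa\omega,\qquad F:=\Sigma A-\kappa_q.\tag{2}$$
We always assume that $A$ exists on $[0,T]$, which is automatic for $\gamma>1$. With $A,\beta$ evaluated at $T-t$, define
$$\Pi(t,x)=\frac{x+a^\top(Ax+\beta)}{\gamma},\qquad \nu(t,x)=v^\top(Ax+\beta),\qquad \theta=(\Pi-x,\ \nu).$$
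The optimal policy is $\Pi(t,X_t)$, and its slope in $x$ is $J:=(I+a^\top A)/\gamma$.

Following Guasoni & Robertson (2012), the *myopic probability* $Q$ is defined by
$$\frac{dQ}{dP}=w:=\frac{(Z_T^*)^{1-\gamma}}{V}.$$
Lemma B.1 verifies the usual optimality conditions:
$$\mathbb E_Q[Z_T/Z^*_T]\le1\ \text{ for every wealth process }Z,\qquad 1/Z^*\text{ is a }Q\text{-martingale}.\tag{3}$$

## 3 GUARDED POLICY LEARNING

Our upper bounds use empirical utility maximization with three safeguards: (i) a cap limits the influence of any one training trajectory; (ii) insurance bounds the wealth from below; (iii) a small holding of the $1/N$ rule bounds it relative to the unknown optimum. The capped utility is
$$u_K(z):=\frac{\min(z^{1-\gamma},K)}{1-\gamma}.$$

**Algorithm 1** Guarded policy learning

1. **Input:** $N$ candidate policies, a cap $K>0$, a floor $f\in[0,1/2)$, and a weight $\eta\in[0,1/2]$.
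2. Insure each candidate: when its wealth $Z^j$ first reaches $2f$, move half into cash. The insured wealth $\tilde Z^j$ equals $Z^j$ before that time and $f+Z^j/2$ afterwards.
3. Choose $\hat\jmath$ to maximize the training average of $u_K(\tilde Z_T^j)$.
4. **Return** the policy that puts capital $1-\eta$ in $\tilde Z^{\hat\jmath}$ and $\eta$ in the $1/N$ rule.

Given the candidates and the three tuning constants, the algorithm makes no use of the dynamics.

## 4 THEORY

We treat a fixed horizon, then long horizons, and finally features with bounded memory.

### 4.1 FIXED-HORIZON ANALYSIS

Our first bound does not need a factor model. Norms are taken under $P$.

**THEOREM 4.1** Consider any market with continuous prices and any $N$ candidate policies, one of which has wealth $Z^*$ satisfying $V<\infty$ and (3). Let $p>1$, with $p\ge\gamma/(\gamma-1)$ if $\gamma>1$. There is $C=C(\gamma,p)$ such that Algorithm 1, suitably tuned, satisfies
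$$\mathrm{Reg}\le C\,\|w\|_p\,\varepsilon^{1-1/p}$$
whenever the right side is at most 1. For $\gamma>1$, the choice $p=\gamma/(\gamma-1)$ needs no moment assumption, and the bound becomes $C(\varepsilon/V)^{1/\gamma}$.

We now identify the best exponent in model (1). For deterministic $u\in L^2([0,T];\mathbb R^{2d})$, let $\xi_u=\int_0^Tu\cdot d(W,B)$. Up to additive constants, these are the linear statistics of the market path. Define
$$\alpha:=\inf_{u\ne0}\frac{\operatorname{Var}_P(\xi_u)}{\operatorname{Var}_Q(\xi_u)}.$$

**THEOREM 4.2** Fix the coefficients of (1), $\gamma\ne1$ and $T$. Then $0<\alpha<1$, and $\alpha>1/\gamma$ if $\gamma>1$. For every $\delta>0$ there is $C$ such that
$$C^{-1}\Big(\frac{\log N}{n}\Big)^{\alpha+\delta}\le\mathcal R(n,N,T)\le C\Big(\frac{\log N}{n}\Big)^{\alpha-\delta}$$
for all $N\ge2$ and $n\ge C\log N$.

The lower bound holds for each choice of coefficients, using only $2d+1$ features. Thus no market of the form (1) admits the rate $1/n$ uniformly over instances.

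### 4.2 LONG-HORIZON ANALYSIS

**ASSUMPTION 4.3** The solution $A(s)$ exists for all $s$ and converges to a limit $A_\infty$. All eigenvalues of $F_\infty=\Sigma A_\infty-\kappa_q$ have negative real parts.

This holds for every $\gamma>1$, and for $\gamma<1$ sufficiently close to 1 (Lemma B.3). It implies that $\beta$ converges too. Let $\theta_\infty(x)$ be the resulting limit of $\theta$. Let $\bar X$ have the stationary Gaussian law of $dX=(F_\infty X+\kappa\omega+\Sigma\beta_\infty)dt+a\,dW+v\,dB$. The relative entropy rate of $Q$ with respect to $P$ is
$$h:=\tfrac12\,\mathbb E|\theta_\infty(\bar X)|^2.$$

**THEOREM 4.4** Under Assumption 4.3, $h>0$. For each $r\ge0$ with $r\ne h$ there is $b>0$ such that, for all large $T$ and all $2\le N\le e^{bT}$,
$$\begin{aligned}
r<h,\ \ n\le e^{rT}&\quad\Longrightarrow\quad \log N-e^{-bT}\le\mathcal R(n,N,T)\le\log N,\\
r>h,\ \ n\ge e^{rT}&\quad\Longrightarrow\quad \mathcal R(n,N,T)\le e^{-bT}.
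\end{aligned}$$
The second bound is attained by Algorithm 1.

Below the threshold, exponentially many trajectories and exact knowledge of (1) improve on the guarantee of the $1/N$ rule by only an exponentially small amount. In the hard instance, the features are $N$ signals that agree on ordinary trajectories and separate after an unusual market history. That history is rare under $P$ and typical under $Q$.

### 4.3 WHEN CALIBRATION HELPS

The hard features remember a long stretch of the past. We say that features have *memory $\ell$* if $Y_t$ is a measurable function of $t$ and the following:

- the factor value $X_{(t-\ell)_+}$;
- the increments of $(W,B)$ on $[(t-\ell)_+,t]$;
- the past of an arbitrary nuisance process independent of $(W,B)$.

**THEOREM 4.5** Suppose Assumption 4.3 holds, and fix $\ell\ge0$. There are $C,c>0$, independent of $n$, $N$ and $T$, with the following properties.

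1. Let the features have memory $\ell$, and let $T\ge1$ and $\delta\in(0,1/2)$. The calibrated policy, mixed with a suitable holding of the $1/N$ rule, has regret at most $\delta$ once
$$n\ge C\big(TN^{(\gamma-1)_+}/\delta\big)^C\log N.$$
2. If $a=0$, there is an instance with memory zero and $N=2$ on which empirical utility maximization has regret at least $cT$, for all large $T$ and $n\le e^{cT}$. For $\gamma<1$, the same holds for the joint objective with any fixed $\lambda<1$.
3. If $a=0$, $\gamma>1$, $T$ is large and $2\le N\le e^{cT}$, every learner has regret at least $\frac1{\gamma-1}\log(1+cN^{\gamma-1}/n)$ on some instance with memory zero.

Parts 1 and 2 give an exponential separation between calibration and empirical utility maximization. Part 3 shows that, for $\gamma>1$, the power of $N$ in part 1 cannot be replaced by a power of $\log N$.

## 5 EXAMPLE

Take one asset, $\omega=0$ and $\gamma>1$. Under $Q$, the factor has long-run mean reversion $\kappa_*=\sqrt{\kappa_q^2+q\Sigma}$, and (2) gives
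$$A_\infty=\frac{\kappa_q-\kappa_*}{\Sigma},\qquad h=\frac{a^2+v^2}{4\kappa_*}\big[(J_\infty-1)^2+v^2A_\infty^2\big].$$
The variance of $\int_0^TX_t\,dt$ is asymptotic to $T(a^2+v^2)/\kappa^2$ under $P$, and to $T(a^2+v^2)/\kappa_*^2$ under $Q$. Hence $\limsup_{T\to\infty}\alpha\le\kappa_*^2/\kappa^2$.

Now set $a=-\kappa$, so that a fall in price raises the expected return. Then
$$\frac1\gamma\le\limsup_{T\to\infty}\alpha\le\frac1\gamma+\frac{qv^2}{\kappa^2}.$$
Taking $v$ small shows that the exponent $1/\gamma$ in Theorem 4.1 cannot be improved. For $\gamma=4$, reaching regret $\delta$ can take nearly $\delta^{-4}$ trajectories, compared with $\delta^{-1}$ for logarithmic utility.

## 6 EPILOGUE

**Conclusion** The myopic probability determines both the minimax exponent and the long-horizon sample threshold of factor learning. Calibration removes the exponential dependence on the horizon when the features have bounded memory.

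**Limitations** We assume a finite class containing the true representation, and we do not address computation. The upper bounds use continuous trading, although the lower bounds also cover learners that trade discretely and keep wealth positive. The lower bounds concern worst-case features in model (1). The exponents in Theorem 4.5 are not sharp, and exponential utility is not treated.

# APPENDIX

Constants $C,c>0$ may change from line to line.

## A RELATED LITERATURE

**Empirical Risk Minimization** Reppen & Soner (2023) prove Rademacher bounds for dynamic investment with bounded losses. Bartl & Mendelson (2022) obtain sharp bounds for heavy-tailed convex problems in finite dimension, including one-period portfolios. Mhammedi et al. (2020) learn a nonlinear decoder for risk-neutral linear quadratic control. To our knowledge, no earlier work gives the minimax exponent or the horizon threshold for factor learning under power utility. Our selection arguments use the standard exponential-moment method (Zhang, 2006).

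**Risk-Sensitive Reinforcement Learning** Exponential dependence on the horizon is known for worst-case tabular problems with unknown transitions (Fei et al., 2020; Essakine & Vernade, 2026). Theorem 4.4 concerns a fixed, known diffusion without exploration, and gives both the exact threshold and the limiting regret. The threshold parallels that of Chatterjee & Diaconis (2018) for importance sampling. The use of local likelihood ratios in Appendix F follows an idea from off-policy evaluation (Liu et al., 2018).

**Portfolio Theory** The change of measure in Lemma B.1 is classical. Bleuler et al. (2019) express a gambler's power-utility loss as a Rényi divergence from a tilted law, and the Hölder step in Lemma D.1 is the argument behind Sibson's (1969) information radius. Part 2 of Theorem 4.5 builds on the conflict between growth and expected utility stressed by Merton & Samuelson (1974). DeMiguel et al. (2009) document the strength of equal weighting across assets, whereas our rule weights strategies.

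## B PROPERTIES OF THE MYOPIC PROBABILITY

**LEMMA B.1** The density process of $Q$ is $w_t=\mathcal E(\int\theta\cdot d(W,B))_t$. Under $Q$, the processes $W^Q=R-\int\Pi\,dt$ and $B^Q=B-\int\nu\,dt$ form a Brownian motion, and
$$Z/Z^*=\mathcal E\Big(\int(\pi-\Pi)\cdot dW^Q\Big),\qquad dX=(FX+\kappa\omega+\Sigma\beta)dt+a\,dW^Q+v\,dB^Q.\tag{4}$$
Condition (3) holds. Under the measure $dM=dQ/Z_T^*$, the pair $(R,B^Q)$ is a Brownian motion, and
$$dX=[\kappa(\omega-X)-aX+v\nu(t,X)]dt+a\,dR+v\,dB^Q,\tag{5}$$
$$\frac{dP}{dM}=V(Z_T^*)^\gamma=\mathcal E\Big(\int X\cdot dR-\int\nu\cdot dB^Q\Big)_T.\tag{6}$$

*Proof.* By (2), the function $g(t,x)=\frac12x^\top Ax+\beta\cdot x+g_0(t)$, for a suitable $g_0$, satisfies $g(T,\cdot)=0$ and
$$g_t+\mathcal Lg+\tfrac12|a^\top\nabla g|^2+\tfrac12|v^\top\nabla g|^2=\tfrac q2|x+a^\top\nabla g|^2,$$
where $\mathcal L$ is the generator of $X$. Let $Z^*$ be the wealth of $\Pi$. Since $a^\top\nabla g=\gamma\Pi-x$, Itô's formula gives
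$$d\big[(1-\gamma)\log Z^*+g(t,X)\big]=\theta\cdot d(W,B)-\tfrac12|\theta|^2dt.$$
Stochastic exponentials whose integrands are affine in the Gaussian process $X$ are martingales, by Novikov's criterion on short intervals. Hence $V=e^{g(0,x_0)}$ and $w_T=w$. Girsanov's theorem and substitution give (4)–(6). The first identity in (4) gives (3), using Novikov again for $\pi=0$. Finally, $\mathbb EZ_T^{1-\gamma}=V\mathbb E_Q(Z_T/Z^*_T)^{1-\gamma}$, so Jensen's inequality proves optimality, also conditionally on time-zero information. ∎

**LEMMA B.2** We have $0<\alpha<1$, with $\alpha>1/\gamma$ if $\gamma>1$. Moreover, $\|w\|_p<\infty$ whenever $p>1$ and $1-1/p<\alpha$.

*Proof.* The laws of $(W,B)$ under $P$ and $Q$ are equivalent and Gaussian. The Feldman–Hájek theorem (Bogachev, 1998) gives an orthonormal basis $(u_k)$ such that the $\xi_{u_k}$ are independent $\mathcal N(0,1)$ under $P$ and independent $\mathcal N(m_k,\lambda_k)$ under $Q$, with $\sum_k[m_k^2+(\lambda_k-1)^2]<\infty$. Thus $\alpha=1/\sup_k\lambda_k>0$.

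Coordinate $k$ contributes to $\mathbb Ew^p$ the factor
$$\frac{\lambda_k^{(1-p)/2}}{\sqrt{p-(p-1)\lambda_k}}\exp\Big(\frac{p(p-1)m_k^2}{2(p-(p-1)\lambda_k)}\Big)$$
if $\lambda_k<p/(p-1)$, and $+\infty$ otherwise. When $1-1/p<\alpha$, these factors are $1+O(m_k^2+(\lambda_k-1)^2)$, so their product is finite.

To show $\alpha<1$, write $u=(u^W,u^B)$ and define
$$x_t=\int_0^te^{-\kappa(t-s)}(au^W_s+vu^B_s)ds,\qquad(\mathcal Ku)_t=\big((J(T-t)-I)x_t,\ v^\top A(T-t)x_t\big).$$
This is a Volterra operator with bounded kernel, so $I-\mathcal K$ is invertible. Since $\int u\cdot d(W^Q,B^Q)$ equals $\xi_{(I-\mathcal K^*)u}$ plus a constant,
$$\alpha=\inf_u\frac{\|(I-\mathcal K^*)u\|^2}{\|u\|^2}=\inf_u\frac{\|(I-\mathcal K)u\|^2}{\|u\|^2}.$$
Fix a unit vector $y$. Let $u$ vanish before $T-\delta$, and afterwards take $u^W=y$ and $u^B=-v^{-1}(\operatorname{sgn}(q)y+ay)$. As $J(0)-I=-qI$ and $A(0)=0$, on this last interval
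$$(\mathcal Ku)_t=(|q|(t-T+\delta)y,\,0)+O(\delta^2).$$
Hence $\|(I-\mathcal K)u\|^2=\|u\|^2-|q|\delta^2+O(\delta^3)$, and $\alpha<1$. In particular, $\sup_k\lambda_k$ is attained.

For $\gamma>1$ and $p=\gamma/(\gamma-1)$, condition (3) gives
$$\mathbb Ew^p=V^{1-p}\,\mathbb E_Q[1/Z_T^*]=V^{1-p}.\tag{7}$$
This is finite, so every $\lambda_k<\gamma$, and $\alpha>1/\gamma$. ∎

**LEMMA B.3** Assumption 4.3 holds for $\gamma>1$ and for $\gamma<1$ close to 1. Whenever it holds:

1. $J_\infty\ne0$ and $h>0$.
2. Under $P$ and $Q$, the mean and covariance of $X_t$ are bounded uniformly in $t$ and $T$. The covariance is uniformly positive definite for $t\ge1$.
3. For each $\delta>0$ there is $c>0$ such that $Q(|\log w_t-ht|>\delta T)\le e^{-cT}$ for all large $T$ and all $t\le T$.

*Proof.* For $\gamma>1$, $-A$ solves the regulator Riccati equation with invertible control matrix $\Sigma^{1/2}$ and positive definite state cost $qI$. Such a solution exists globally and converges to the stabilizing solution (Anderson & Moore, 1990). At $\gamma=1$, zero is an exponentially stable equilibrium of the equation for $A$. For nearby $\gamma$, it persists as a nearby equilibrium that attracts zero, with $F_\infty$ close to $-\kappa$.

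(1) If $J_\infty=0$, then $a^\top A_\infty=-I$, so $A_\infty$ is invertible. The stationary equation then reduces to $A_\infty F_\infty=\kappa^\top A_\infty$. This makes $F_\infty$ similar to $\kappa^\top$, contradicting stability. If $h=0$, then $v^\top A_\infty=0$ and $J_\infty=I$, which forces $\gamma=1$.

(2) A quadratic Lyapunov function for $F_\infty$ also works for $F(s)$ when $s$ is large, and $F$ is bounded. Hence the propagator of (4) from time $s$ to time $t$ has norm at most $Ce^{-c(t-s)}$, uniformly in $T$. The same holds for (1). This gives the upper bounds. Invertibility of $v$ gives the lower bound.

(3) The same estimate shows that $\mathbb E_Q|\theta_s|^2\to2h$ as $\min(s,T-s)\to\infty$. Thus $\mathbb E_Q\int_0^t|\theta|^2=2ht+o(T)$, uniformly in $t$. It also gives $\|\operatorname{Cov}_Q(\theta_s,\theta_{s'})\|\le Ce^{-c|s-s'|}$, so the covariance operator of $\theta$ on $L^2[0,t]$ has norm at most $C$.

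By Gaussian concentration, $\|\theta\|_{L^2[0,t]}$ deviates from its mean by more than $y$ with probability at most $2e^{-cy^2}$. Taking $y$ to be a small multiple of $\sqrt T$ shows that $|\int_0^t|\theta|^2-2ht|\le\delta T$ outside an exponentially small event. Now
$$\log w_t=\int_0^t\theta\cdot d(W^Q,B^Q)+\tfrac12\int_0^t|\theta|^2ds.$$
The exponential martingale inequality handles the first term, whose bracket is $O(T)$ outside that event. ∎

**LEMMA B.4** Let $W'$ be a Brownian motion, $e$ a progressive integrand, and $\Theta=\mathcal E(\int_{t_0}^{\cdot}e\cdot dW')_T$. Then
$$\mathbb E[\sqrt\Theta\mid\mathcal F_{t_0}]\le\mathbb E\big[e^{-\frac3{16}\int_{t_0}^T|e|^2}\mid\mathcal F_{t_0}\big]^{1/3}.\tag{8}$$
Suppose further that $e_t=\Lambda(t)D_t$, where $dD=(H(t)D+g(t))dt+v_0\,dB'$ for a Brownian motion $B'$. Assume that $\Lambda,H,g$ are deterministic, $\|H\|\le C_0$, and $v_0v_0^\top\succ0$. Fix a matrix $\Lambda_0\ne0$.

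There is $\delta_0>0$, and for each $\delta\in(0,\delta_0]$ a number $\rho_\delta<1$, with the following property. If $\|\Lambda(t)-\Lambda_0\|\le\delta_0$ on $[t_0,t_0+i\delta]\subseteq[t_0,T]$ for an integer $i$, then (8) is at most $\rho_\delta^{\,i}$. The constants depend only on $C_0,v_0,\Lambda_0$ and, for $\rho_\delta$, on $\delta$.

*Proof.* Write $\sqrt\Theta=\mathcal E(\frac34\int e\cdot dW')_T^{2/3}\exp(-\frac1{16}\int|e|^2)$ and apply Hölder's inequality to get (8).

Choose a unit vector $y$ with $\Lambda_0^\top y\ne0$, and let $\Psi$ be the propagator of $H$. Given $\mathcal F_t$, the variable $S=\int_t^{t+\delta}y\cdot e_s\,ds$ is Gaussian, with variance
$$\int_t^{t+\delta}\Big|v_0^\top\int_s^{t+\delta}\Psi(s',s)^\top\Lambda(s')^\top y\,ds'\Big|^2ds\ge c\delta^3.$$
The inequality holds for small $\delta_0$, because the inner integrand is then within $|\Lambda_0^\top y|/2$ of $\Lambda_0^\top y$.

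We have $\int_t^{t+\delta}|e|^2\ge S^2/\delta$. Any Gaussian variable satisfies $\mathbb Ee^{-zS^2}\le(1+2z\operatorname{Var}S)^{-1/2}$ for $z>0$. Successive conditioning over the $i$ intervals finishes the proof. ∎

## C EXTENDED RESULTS FOR THEOREM 4.1

### C.1 DEFINITIONS

Let $c_0=1/(2\max(1,\gamma))$, and set
$$\chi=Q(Vw>c_0K),\qquad e_K=\chi+K\varepsilon/V,\qquad \Delta(Z)=u_K(Z_T)-u_K(Z^*_T).$$
Two facts follow directly from the definitions. First, $\mathbb E|u_K(Z_T^*)-U(Z_T^*)|\le V\chi/|1-\gamma|$. Second, if $\mathbb E[U(Z_T^*)-U(Z_T)]\le Vx$ with $x\le1/2$, then $\mathrm{Reg}\le2x$.

### C.2 LEMMAS

**LEMMA C.1** There are $c_1,C_1>0$, depending only on $\gamma$, such that every wealth process satisfies
$$\mathbb E\Delta+\frac{c_1}K\,\mathbb E\Delta^2\le C_1V\chi.$$

*Proof.* By (3), it suffices to show that for all $y,z>0$,
$$u_K(y)-u_K(z)+\frac{c_1}K(u_K(y)-u_K(z))^2\le z^{-\gamma}(y-z)+C_1z^{1-\gamma}\mathbf 1\{z^{1-\gamma}>c_0K\}.$$
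Put $x=z^{1-\gamma}$ and $x'=y^{1-\gamma}$. If $x>c_0K$, the left side is at most $CK\le Cx/c_0$, while $z^{-\gamma}(y-z)\ge-x$. A large $C_1$ therefore suffices.

Suppose $x\le c_0K$, and consider the gap $z^{-\gamma}(y-z)-u_K(y)+u_K(z)$. If $x'\le K$, it equals $x\psi(x'/x)$, where
$$\psi(t)=t^{1/(1-\gamma)}-1-\frac{t-1}{1-\gamma}.$$
We have $\psi(1)=\psi'(1)=0$ and $\psi''>0$, so $\psi(t)\ge c(t-1)^2/(1+t)$. The gap is thus at least $c(x'-x)^2/(2K)$.

If $x'>K$ and $\gamma<1$, the gap is larger than at $x'=K$, and $u_K(y)$ is unchanged. If $x'>K$ and $\gamma>1$, the gap is at least $(K-\gamma x)/(\gamma-1)\ge K/(2\gamma-2)$. In each case a small $c_1$ suffices. ∎

**LEMMA C.2** Consider $N$ wealth processes, with differences $\Delta_j$ and means $m_j=\mathbb E\Delta_j$. If $\hat\jmath$ maximizes the training average of $u_K$, then
$$\mathbb E[-m_{\hat\jmath}]\le2\min_j(-m_j)+CVe_K.$$

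*Proof.* Take $z=c/K$ with $z|\Delta_j|\le1$ and $z\le c_1/(2K)$. By Lemma C.1,
$$\log\mathbb Ee^{z\Delta_j}\le zm_j+z^2\mathbb E\Delta_j^2\le\tfrac z2(m_j+C_1V\chi).$$
Let $\hat m_j$ be the training average of $\Delta_j$. Summing over $j$ gives
$$\mathbb E\exp\big(nz[\hat m_{\hat\jmath}-\tfrac12(m_{\hat\jmath}+C_1V\chi)]\big)\le N.$$
Apply Jensen's inequality and use $\mathbb E\hat m_{\hat\jmath}\ge\max_jm_j$. ∎

**LEMMA C.3** With $f=0$ and $\eta>0$, Algorithm 1 satisfies
$$\mathrm{Reg}\le C\big[\eta+(N/\eta)^{(\gamma-1)_+}e_K\big]$$
whenever the right side is at most 1. Here $C$ depends only on $\gamma$. For $\gamma<1$, one may take $\eta=0$.

*Proof.* Since $Z^*$ is a candidate, Lemmas C.1 and C.2 give $\mathbb E[-m_{\hat\jmath}]\le CVe_K$ and $\mathbb E\Delta_{\hat\jmath}^2\le CKVe_K$. For $\gamma<1$, the claim follows from $U\ge u_K$ and $Z\ge(1-\eta)Z^{\hat\jmath}$.

Let $\gamma>1$ and $E=\{(Z_T^{\hat\jmath})^{1-\gamma}>K\}$. The contribution of $E^c$ to $\mathbb EZ_T^{1-\gamma}$ is at most $(1-\eta)^{1-\gamma}V(1+Ce_K)$. On $E\cap\{Vw\le c_0K\}$ we have $|\Delta_{\hat\jmath}|\ge cK$. Therefore
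$$\mathbb E[w\mathbf 1_E]\le\chi+\frac{C\,\mathbb E\Delta_{\hat\jmath}^2}{KV}\le Ce_K.$$
Since $Z\ge\eta Z^*/N$, the event $E$ contributes at most $CV(N/\eta)^{\gamma-1}e_K$. ∎

### C.3 PROOF OF THEOREM 4.1

Put $x=\|w\|_p\varepsilon^{1-1/p}$, $K=V\|w\|_p\varepsilon^{-1/p}$ and $\eta=0$. Markov's inequality gives $\chi\le c_0^{1-p}x$, so $e_K\le Cx$. For $\gamma<1$, Lemma C.3 finishes the proof.

For $\gamma>1$, take $f=K^{1/(1-\gamma)}$ and $k=(p-1)(\gamma-1)\ge1$. Direct substitution gives $f^k\,\mathbb E_Q(Z_T^*)^{-k}=x$. This expectation is at least 1 by (3), so $f<1/2$ when $x$ is small. Doob's inequality for $(1/Z^*)^k$ gives
$$Q\Big(\min_{t\le T}Z_t^*\le2f\Big)\le2^kx.$$
Insurance changes $Z^*$ only on this event, and loses at most half its value. Thus $\mathbb E[U(Z_T^*)-U(\tilde Z_T^*)]\le CVx$.

Every insured wealth is at least $f$, where $u_K=U$. Lemma C.2, applied to the insured candidates, now yields $\mathbb E[U(Z^*_T)-U(\tilde Z_T^{\hat\jmath})]\le CVx$. The last assertion of the theorem follows from (7), which uses only (3). ∎

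## D BRANCHING MARKETS

### D.1 CONSTRUCTION

We build $k\ge2$ instances that share one martingale measure. Under a measure $M$, let $R,B^0,\dots,B^k$ be independent $d$-dimensional Brownian motions. Let $X^0$ solve (5) driven by $(R,B^0)$. Fix $t_0<T$ and an event $G$ determined by $(R,X^0)$ on $[0,t_0]$.

Let $\tilde B^j$ follow the increments of $B^0$, except that on $G$ it follows those of $B^j$ after $t_0$. By Lévy's characterization, $(R,\tilde B^j)$ is a Brownian motion in the full filtration. Let $X^j$ solve (5) driven by this pair, and define
$$Y=(X^1,\dots,X^k),\qquad Z^j=\mathcal E\Big(\int\Pi(t,X^j)\cdot dR\Big),\qquad dP_j=V(Z_T^j)^\gamma\,dM.$$

By (6) and Girsanov's theorem, $P_j$ is a probability under which $(R,X^j)$ satisfies (1) in the full filtration. With $\Phi$ the $k$ coordinate projections, each $P_j$ is therefore an instance. Its myopic probability is $dQ_j=Z^j_T\,dM$.

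The probabilities $P_j(G)$ and $Q_j(G)$ equal those of the same path event in (1), which we write as $P(G)$ and $Q(G)$. All the $P_j$ agree on $G^c$. Hence training trajectories outside $G$ carry no information about $j$.

### D.2 LEMMAS

Define
$$\Gamma=\mathbb E_M\Big[\Big(\frac1k\sum_j(Z_T^j)^\gamma\Big)^{1/\gamma}\Big],\qquad \rho=\frac{\mathbb E_M\big[\mathbf 1_G\sqrt{Z_T^1Z_T^2}\big]}{Q(G)}.$$

**LEMMA D.1** For every policy, $\frac1k\sum_j\mathbb E_{P_j}Z_T^{1-\gamma}/V$ is at most $\Gamma^\gamma$ if $\gamma<1$, and at least $\Gamma^\gamma$ if $\gamma>1$.

*Proof.* Let $\bar Z$ be the integrand defining $\Gamma$. The average equals $\mathbb E_M[\bar Z^\gamma Z_T^{1-\gamma}]$. Every wealth process is a positive $M$-local martingale, so $\mathbb E_MZ_T\le1$. Apply Hölder's inequality for $\gamma<1$, and its reverse for $\gamma>1$. ∎

**LEMMA D.2**

1. Fix $T$ and let $k=2$. For each $t_0$ sufficiently close to $T$, there is $c>0$ such that $\operatorname{sgn}(\gamma-1)(\Gamma-1)\ge c\,Q(G)$ for every $G$.
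2. Under Assumption 4.3, fix $s\in[0,1)$ and let $t_0=sT$. For large $T$, uniformly in $k$ and $G$,
$$\big|\Gamma-Q(G^c)-k^{1-1/\gamma}Q(G)\big|\le Ck^Ce^{-cT}.$$

*Proof.* Passing from $M$ to $Q_1$ changes only the drift of $R$. On $G$ and after $t_0$, the difference $D=X^2-X^1$ satisfies
$$dD=(-\kappa-a+vv^\top A)D\,dt+v\,d(B^2-B^1).$$
Also, $Z^2/Z^1=\mathcal E(\int JD\cdot dW^{Q_1})$ and $\rho=\mathbb E_{Q_1}[\sqrt{Z_T^2/Z_T^1}\mid G]$. Lemma B.4 therefore bounds $\rho$.

(1) Take $\Lambda_0=I/\gamma$ and the single interval $[t_0,T]$. This gives $\rho\le1-c$, uniformly in $G$. For $x,y\ge0$,
$$\operatorname{sgn}(\gamma-1)\Big[\Big(\frac{x^\gamma+y^\gamma}2\Big)^{1/\gamma}-\frac{x+y}2\Big]\ge c(\sqrt x-\sqrt y)^2.$$
To see this, scale to $(x,y)=(1+z,1-z)$. The left side is continuous, positive for $z\ne0$, and asymptotic to $|\gamma-1|z^2/2$ at zero, while $(\sqrt x-\sqrt y)^2\le2z^2$. Taking expectations at $(Z_T^1,Z_T^2)$ gives the lower bound $2c(1-\rho)Q(G)$.

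(2) Take $\Lambda_0=J_\infty$, which is nonzero by Lemma B.3. The matrix $J(T-t)$ is close to it except on a final interval of bounded length. Hence $\rho\le e^{-cT}$.

Let $\vartheta=\min(\gamma,1/2)$. If $z_1$ is the largest of $z_1,\dots,z_k>0$, then both $\sum_jz_j$ and $(\sum_jz_j^\gamma)^{1/\gamma}$ lie between $z_1$ and
$$z_1+Ck^C\sum_{j>1}z_1^{1-\vartheta}z_j^\vartheta.$$
For $\gamma<1$, this uses $(1+x)^{1/\gamma}\le1+\gamma^{-1}k^{1/\gamma}x$ on $[0,k-1]$. For $\gamma>1$, it is immediate.

By Jensen's inequality under $Q_i$, $\mathbb E_M[\mathbf 1_G(Z_T^i)^{1-\vartheta}(Z_T^j)^\vartheta]\le\rho^{2\vartheta}$ for $i\ne j$. Thus $G$ contributes $k^{1-1/\gamma}Q(G)+O(k^Ce^{-cT})$ to $\Gamma$. Its complement contributes exactly $Q(G^c)$. ∎

## E EXTENDED RESULTS FOR THEOREMS 4.2 AND 4.4

In both lower bounds, we put a uniform prior on finitely many instances and bound the average of $\mathbb EZ_T^{1-\gamma}/V$. Some instance is at least as unfavorable as the average.

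### E.1 PROOF OF THEOREM 4.2

Lemma B.2 gives the claims about $\alpha$. The upper bound follows from Theorem 4.1 with $1-1/p$ just below $\alpha$. For $\gamma>1$, this choice is allowed because $\alpha>1/\gamma$.

For the lower bound, choose $u$ with variance ratio below $\alpha+\delta$. Both variances are continuous in $u\in L^2$. We may therefore assume that $u$ vanishes after some $t_0<T$ for which Lemma D.2(1) applies. Since $v$ is invertible, $\xi_u$ is determined by $(R,X)$ up to $t_0$.

Let $m=\lfloor\log_2N\rfloor$, and choose $G=\{\xi_u>y\}$ with $P(G)=m/(2n)$. As $y\to\infty$, $\log Q(G)/\log P(G)$ tends to the variance ratio. Hence $Q(G)\ge c\,\varepsilon^{\alpha+\delta}$.

Use the two-branch market, and add to the features an independent label $\iota$, drawn uniformly from $\{1,\dots,m\}$ at time zero. For $\sigma\in\{1,2\}^m$, let the law given $\iota$ be $P_{\sigma_\iota}$. The true representation is then $\phi_\sigma(\iota,x^1,x^2)=x^{\sigma_\iota}$, and there are $2^m\le N$ such maps.

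Call a label *unseen* if no training trajectory has that label and lies in $G$. The test label is unseen with probability at least $1-nP(G)/m=1/2$. In that case, the training likelihood does not depend on $\sigma_\iota$, so its posterior is uniform. Lemma D.1 then applies conditionally on the training data, the label and the learner's randomization.

In all other cases, the learner does no better than the optimal policy. By Lemma D.2(1), the averaged utility satisfies
$$\operatorname{sgn}(\gamma-1)\big(\mathbb EZ_T^{1-\gamma}/V-1\big)\ge\tfrac12|\Gamma^\gamma-1|\ge c\,Q(G).$$
Therefore $\mathcal R\ge c\,\varepsilon^{\alpha+\delta}$. ∎

### E.2 PROOF OF THEOREM 4.4

**Below the Threshold** Choose $r'\in(r,h)$ and $s<1$ with $hs>r'$. Use $k=N$ branches, with
$$t_0=sT,\qquad G=\{w_{t_0}\ge e^{r'T}\}.$$
Markov's inequality gives $nP(G)\le e^{-(r'-r)T}$, and Lemma B.3 gives $Q(G^c)\le e^{-cT}$. By Lemma D.2(2),
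$$\Gamma=N^{1-1/\gamma}\big(1+O(N^Ce^{-cT})\big).$$

If no training trajectory lies in $G$, the posterior on $j$ is uniform. By Lemma D.1, the average of $\mathbb EZ_T^{1-\gamma}/V$ is at most $\Gamma^\gamma+nP(G)$ for $\gamma<1$. It is at least $(1-nP(G))\Gamma^\gamma$ for $\gamma>1$.

For $N\le e^{bT}$ with $b$ small, both cases give $\mathcal R\ge\log N-O(N^Ce^{-cT})\ge\log N-e^{-bT}$. The $1/N$ rule gives $\mathcal R\le\log N$.

**Above the Threshold** Take $K=Ve^{(h+r)T/2}$, $f=0$ and $\eta=e^{-2bT}$. Lemma B.3 gives $\chi\le e^{-cT}$, and $K\varepsilon/V\le bTe^{-(r-h)T/2}$. Lemma C.3 bounds the regret by
$$C\big(e^{-2bT}+Te^{3b(\gamma-1)_+T-cT}\big).$$
For small $b$ and large $T$, this is at most $e^{-bT}$. ∎

## F EXTENDED RESULTS FOR THEOREM 4.5

### F.1 A LOCAL CHANGE OF MEASURE

For an integer $0\le i<T$, put $t=\min(i+1,T)$. Put $s=i-\ell$ if $i-\ell\ge1$, and $s=0$ otherwise. Let $\mathcal G_i$ be generated by $X_s$, the increments of $(W,B)$ on $[s,t]$, and the nuisance process. The features on $[i,t]$ are $\mathcal G_i$-measurable.

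**LEMMA F.1** There are $C$ and $\zeta\in(0,1)$, independent of $i$ and $T$, such that $\mathbb E_QS\le C(\mathbb E_PS)^\zeta$ for every $\mathcal G_i$-measurable $S$ with values in $[0,1]$.

*Proof.* By independence, the density of $Q$ on $\mathcal G_i$ is $\varrho=\mathbb E[w_s\mid X_s]\,w_t/w_s$. The first factor equals 1 if $s=0$. Otherwise it is a ratio of Gaussian densities, bounded by $\exp(C+C|X_s|^2)$ by Lemma B.3(2).

The logarithm of the second factor is a $Q$-martingale increment plus half its bracket $\int_s^t|\theta|^2$. Since $t-s\le\ell+2$, both this bracket and $|X_s|^2$ have uniformly bounded small exponential moments under $Q$. The martingale increment does too, by Cauchy–Schwarz applied to its stochastic exponential.

Hence $\mathbb E_P\varrho^p=\mathbb E_Q\varrho^{p-1}\le C$ for some fixed $p>1$. Hölder's inequality gives the claim with $\zeta=1-1/p$. ∎

### F.2 PROOF

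**Part 1** Let $\mathcal I_\phi=\int_0^T|\phi(Y_t)-X_t|^2dt$. We have $e^{L(\phi)-L(\phi^*)}=\mathcal E(\int(\phi(Y)-X)\cdot dW)_T$, so (8) gives
$$\mathbb Ee^{(L(\phi)-L(\phi^*))/2}\le\exp\big(-c\,\mathbb E\min(1,\mathcal I_\phi)\big).$$
The calibrated map $\hat\phi$ has a training objective at least as large as that of $\phi^*$. Summing over $\Phi$ and applying Jensen's inequality, as in Lemma C.2, gives $\mathbb E\min(1,\mathcal I_{\hat\phi})\le C\varepsilon$.

Split the integral into unit intervals, and apply Lemma F.1 conditionally on the training data. With the test trajectory now drawn from $Q$, Jensen's inequality gives
$$\bar e:=\mathbb E_Q\min(1,\mathcal I_{\hat\phi})\le CT\varepsilon^\zeta.$$

By (4), $Z^{\hat\phi}/Z^*=\mathcal E(\int J(\hat\phi(Y)-X)\cdot dW^Q)$, with $J$ uniformly bounded. Stop this process when the accumulated squared error reaches 1. Stopping occurs with probability at most $\bar e$, and the stopped logarithm has second moment at most $C\bar e$. Thus
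$$Q\big(|\log(Z_T^{\hat\phi}/Z_T^*)|>\eta\big)\le C\bar e/\eta^2.$$

Give weight $\eta$ to the $1/N$ rule. Outside this event, the wealth is at least $(1-\eta)e^{-\eta}Z_T^*$, and it is always at least $\eta Z_T^*/N$. Consequently,
$$\mathrm{Reg}\le C\big[\eta+(N/\eta)^{(\gamma-1)_+}T\varepsilon^\zeta/\eta^2\big]$$
whenever the right side is at most 1. Taking $\eta=c\delta$ proves the claim.

**Part 2** When $a=0$, $\Pi(t,x)=x/\gamma$. Take $Y=X$ and $\Phi=\{x\mapsto x,\ x\mapsto\gamma x\}$. The second map gives the growth-optimal policy $\pi=X$. Its wealth $Z^\circ$ satisfies
$$\frac{Z^*}{Z^\circ}=\mathcal E\Big(-q\int X\cdot dW\Big),\qquad\frac1{Z^\circ}=\mathcal E\Big(-\int X\cdot dW\Big),\qquad\frac{Z^\circ}{Z^*}=\mathcal E\Big(q\int X\cdot dW^Q\Big).$$
By Lemma B.4, their terminal square roots have exponentially small means, under $P$, $P$ and $Q$ respectively.

Apply Markov's inequality and a union bound, with $n\le e^{cT}$ and $c$ small. Outside an exponentially small event, every training trajectory has $Z_T^\circ\ge\max(2Z_T^*,e^{cT})$. Empirical utility maximization then selects $Z^\circ$.

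For $\gamma<1$, its advantage in training utility is exponentially large. The difference in $L$ has expected absolute value $O(T)$. By Markov's inequality, the joint objective also selects $Z^\circ$ outside an exponentially small event.

Finally, put $\Theta=Z_T^\circ/Z_T^*$. We have $(\mathbb E_Q\Theta^{1-\gamma})^{1/(1-\gamma)}\le e^{-cT}$. For $\gamma\ge1/2$, this follows from monotonicity of power means. For $\gamma<1/2$, it follows by interpolating between $\mathbb E_Q\sqrt\Theta$ and $\mathbb E_Q\Theta\le1$. Averaging over the training data gives $\mathrm{Reg}\ge cT$.

**Part 3** Use $N$ branches and $t_0=0$. Let $G$ now be an independent event of probability $1/(2n)$, drawn at time zero. Since $a=0$, on $G$ each incorrect signal $X^i$ is driven by $B^i$ alone. Under $P_j$, these Brownian motions and $G$ are independent of the shocks in (1). The features therefore have memory zero.

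With probability at least $1/(4n)$, the test trajectory lies in $G$ and no training trajectory does. Conditionally on this, the learner faces a market that branches surely, with a uniform posterior. By Lemmas D.1 and D.2(2), the conditional average of $Z_T^{1-\gamma}/V$ is at least $(1-o(1))N^{\gamma-1}$, uniformly over $N\le e^{cT}$ for small $c$.

In all other cases, the conditional average is at least 1. Thus $\mathbb EZ_T^{1-\gamma}/V\ge1+cN^{\gamma-1}/n$ on some instance. ∎
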